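# How Small a Class Can Kernel Spectral Clustering Find? A Lower Bound from Planted Clique

Claude

*Autonomous unpublished manuscript*

***Abstract*—Couillet and Benaych-Georges analyzed kernel spectral clustering of $n$ Gaussian vectors in dimension $p\asymp n$, for classes of size proportional to $n$. We study how far this regime can be extended in polynomial time, for two centered classes with bounded covariances $C_1,C_2$. Let the smaller class have expected size $m\in[n^\eta,n^{1-\eta}]$ and let $\theta\sim\frac1p\operatorname{tr}(C_1-C_2)^2$. A quadratic kernel finds this class when $m\theta\ge\sqrt n\log^4n$. Assuming the partite planted clique conjecture, we construct mixtures on which every polynomial-time method fails when $m\theta\le\sqrt n/\log^{13}n$ and $1/n\le\theta\le\log^{-12}n$. Yet exhaustive search succeeds as soon as $m\theta^2\ge\log^7n$. The ordinary planted clique conjecture suffices if moreover $m^2\theta\le n/\log^{13}n$. The proof rests on an unconditional embedding of block matrices with independent entries into Gaussian mixtures, valid for $p\asymp n$.**

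## I. Introduction

Given $x_1,\ldots,x_n\in\mathbb R^p$, kernel spectral clustering reads the classes off the eigenvectors of a matrix of affinities $f(\|x_i-x_j\|^2/p)$. Couillet and Benaych-Georges [1], [2] described these eigenvectors for Gaussian mixtures with $p\asymp n$ and class sizes $n_a\asymp n$. In their analysis, differences of covariance shape enter through $T=\{\frac1p\operatorname{tr}C_a^\circ C_b^\circ\}$, where $C_a^\circ$ is the deviation of $C_a$ from the average covariance. They observed that, if $f'$ vanishes at the typical squared distance, their equivalent of the Laplacian loses its noise bulk but retains $T$. Their growth rates thus leave some room. Kammoun and Couillet [3] used it to treat $T$ of order $p^{-1/2}$, with a quadratic kernel and classes of proportional sizes.

The same room can be spent on making a class small. The question is then whether another kernel, or an altogether different algorithm, could go further. Computational lower bounds for clustering by the means are known for low-degree polynomials [4], [5], and planted clique reductions are known for submatrix problems and block models [6]–[9]. To our knowledge, none treats a class that differs only in the shape of its covariance. The obstacle is that a random graph has independent edges, whereas the entries of a Gram matrix are dependent. Wishart and Wigner matrices are close in total variation only for $p\gg n^3$ (see [10]), far from the regime of [1].

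We overcome this obstacle by building the data one point at a time. With $m$ and $\theta$ as in the abstract, our main findings are:

- a matrix with independent entries and block-dependent variances can be turned into a Gaussian mixture with $p\asymp n$, without knowledge of the blocks, as long as the signal is well below the spectral threshold;
- under the partite planted clique conjecture, and for $1/n\le\theta\le\log^{-12}n$, the polynomial-time threshold is $m\theta=\sqrt n$ up to logarithmic factors, whereas the regime of [1] has $m\theta\asymp n$;
- a spectral method reaches this threshold, and exhaustive search goes polynomially beyond it.

The embedding is the new ingredient. The passage from a clique to a Gaussian block matrix adapts known devices, which we prove in the form needed: rejection kernels [6], [7], [11], planting of the diagonal [8], and the Bernoulli rotations of Brennan and Bresler [9]. The completion of the noise by a matrix square root is also borrowed from [9]. Related reductions between Wigner and Wishart models, for sparse principal components, appear in [12], [13].

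*Notations:* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The indicator vector of a set $S$ is $1_S$, and $P=I_n-\frac1n1_n1_n^{\mathsf T}$. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1$ off the diagonal and $2$ on it. An event holds w.h.p. if its probability tends to one. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. As is customary [9], algorithms are randomized, use real arithmetic, and may evaluate and sample explicit densities.

## II. Model and Theoretical Results

The data are independent given their classes and covariances, with $x_i\sim\mathcal N(0,C_a)$ for $i\in\mathcal C_a$. We write $n_a=|\mathcal C_a|$ and $X=[x_1,\ldots,x_n]$. Except in Theorem 1, there are two classes.

*Assumption 1 (Growth rate):* As $n\to\infty$, $p/n\to c_0\in(0,\infty)$. Besides, for a fixed $\eta>0$:

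1) each index belongs to $\mathcal C_1$ independently with probability $1/q$, where $q$ is an integer and $m\triangleq n/q\in[n^\eta,n^{1-\eta}]$;
2) $\|C_1\|,\|C_2\|\le2$;
3) $\frac1p\operatorname{tr}(C_1-C_2)^2=(1+o(1))\theta$.

In the notation of [1], $T_{11}\sim\theta$. As there, we assess a unit vector $u$ by its alignment with the class,
$$\mathcal A(u)\triangleq(u^{\mathsf T}1_{\mathcal C_1})^2/n_1\in[0,1].$$
The vector $u$ may be an eigenvector or the normalized indicator of an estimated class.

Our hard instances have inverse Wishart covariances. For an integer $\nu$, let $\mathcal I_\nu$ be the law of $\nu(ZZ^{\mathsf T})^{-1}$, where $Z$ is a standard Gaussian $p\times(\nu+p+1)$ matrix. Let $\mathcal R_\nu$ be the law of $\nu\chi^2_p/\chi^2_{\nu+2}$, with independent numerator and denominator. By convention, $\mathcal I_\infty$ is the point mass at $I_p$ and $\mathcal R_\infty$ is the $\chi_p^2$ law. Set
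$$\varepsilon\triangleq\frac{\sqrt p}{2(\sqrt p+\sqrt n)}.$$

Given a partition $\mathcal C_1,\ldots,\mathcal C_k$ and parameters $\nu_1,\ldots,\nu_k$, consider independent variables $B_{ij}$, $i\le j$, with
$$
\begin{aligned}
B_{ij}&\sim\mathcal N\big(0,\,1+p/(\varepsilon^2\nu_a)\big)&&\text{if } i<j\text{ both lie in }\mathcal C_a,\\
B_{ij}&\sim\mathcal N(0,1)&&\text{if } i<j\text{ lie in different classes},\\
B_{jj}&\sim\mathcal R_{\nu_a}&&\text{if } j\in\mathcal C_a.
\end{aligned}\tag{1}
$$
From $B$ we construct data recursively. With $X_j=[x_1,\ldots,x_{j-1}]$ and a fresh $g_j\sim\mathcal N(0,I_p)$, put
$$
y_j=\frac{\varepsilon}{\sqrt p}\sum_{i<j}B_{ij}x_i+\Big(I_p-\frac{\varepsilon^2}{p}X_jX_j^{\mathsf T}\Big)^{1/2}g_j,
\qquad x_j=\sqrt{B_{jj}}\,\frac{y_j}{\|y_j\|}.\tag{2}
$$
If $\varepsilon\|X_j\|>\sqrt p$ at some step, we stop and return the zero matrix. This map runs in polynomial time and uses neither the partition nor the $\nu_a$.

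*Theorem 1 (Embedding):* Fix any partition, and let each $\nu_a$ be infinite or an integer at least $25p$. Let $\mathbb P$ be the law of $X$ when the unobserved covariances $C_a\sim\mathcal I_{\nu_a}$ are independent. Then the total variation distance between $\mathbb P$ and the law of the output of (2) is at most
$$\frac12\Big(\sum_{a=1}^k\frac{p\,n_a^2}{\nu_a^2}\Big)^{1/2}+(k+1)e^{-p/12}.$$

The ratio $p/\nu_a$ plays the role of $\theta$ for class $a$. For two classes, the error therefore vanishes when each product $n_ap/\nu_a$ is $o(\sqrt p)$, that is, well below the spectral threshold.

To draw computational consequences, we need a hardness assumption. Under $H_0$, a graph on $N$ vertices has independent edges of probability $\frac12$. Under $H_1$, a clique on $\kappa$ vertices is added. In the *ordinary* problem, these vertices form a uniform subset. In the *partite* problem [9], the vertex set is divided into $\kappa$ known parts of equal size, and one vertex is drawn uniformly from each.

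*Assumption 2 (Planted clique conjecture, ordinary or partite):* Along any sequence with $N\to\infty$ and $\kappa=o(\sqrt N)$, every polynomial-time test satisfies
$$\Pr\nolimits_{H_1}(\text{reject})-\Pr\nolimits_{H_0}(\text{reject})\le o(1).$$
The test may be given the integer parameters of the construction.

*Theorem 2 (Lower bound):* Let $p$, $m$ and the classes be as in Assumption 1. Let $\nu$ be an integer such that $\theta\triangleq p/\nu\in[1/n,\log^{-12}n]$, and draw $C_1\sim\mathcal I_\nu$. Suppose that one of the following holds:

(a) the partite conjecture is true, $m\theta\le\sqrt n/\log^{13}n$, and $C_2\sim\mathcal I_{(q-1)\nu}$ independently;

(b) the ordinary conjecture is true, $m^2\theta\le n/\log^{13}n$, and $C_2=I_p$.

Then, for every polynomial-time algorithm that maps $X$ to a list $\mathcal U$ of unit vectors,
$$\max_{u\in\mathcal U}\mathcal A(u)\to0\quad\text{in probability.}$$

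The list may consist of all $n$ eigenvectors of any efficiently computable kernel matrix or Laplacian. The kernel may be nonsmooth, may depend on $n$, and may be tuned on the data. In particular, the non-extreme eigenvectors, which can be informative in [2], do not help here.

These instances belong to our model, and their traces are too close to separate the classes in the sense of [1].

*Proposition 1 (Hard covariances):* In both cases of Theorem 2, items 2) and 3) of Assumption 1 hold in probability. Moreover, $\|C_a-I_p\|\to0$ and $p^{-1/2}\operatorname{tr}(C_1-C_2)\to0$ in probability.

The last result shows that Theorem 2(a) is tight up to logarithmic factors, and that the barrier is computational. It uses the quadratic inner-product kernel, as in [3], and its proof relies on standard tools.

*Theorem 3 (Attainability):* Let Assumption 1 hold, and set $K_{ij}=\frac1p(x_i^{\mathsf T}x_j)^2$ for $i\ne j$ and $K_{ii}=0$.

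(i) If $m\theta\ge\sqrt n\log^4n$, a dominant unit eigenvector $\hat u$ of $PKP$ satisfies $\mathcal A(\hat u)\to1$ in probability.

(ii) If $m\theta^2\ge\log^7n$, any maximizer $\hat S$ of $1_S^{\mathsf T}PKP1_S$ over $|S|=\lfloor m\rfloor$ satisfies $|\hat S\cap\mathcal C_1|/n_1\to1$ in probability.

## III. Special cases

Take first $m\sim n^\beta$ and $\theta\sim n^{-\alpha}$, with $\alpha,\beta\in(0,1)$. The spectral method succeeds if $\beta>\frac12+\alpha$. If instead
$$2\alpha<\beta<\tfrac12+\alpha,$$
exhaustive search succeeds while, under the partite conjecture, no polynomial-time algorithm does. This gap is present for every $\beta$. For a class of size $n^{3/4}$, for instance, the polynomial-time threshold is $\|C_1-C_2\|_F^2=p^{3/4+o(1)}$, whereas $p^{5/8}$ times a power of $\log n$ suffices with unlimited time. As $\beta\to1$, both exponents tend to $\frac12$, which is the scale of [3].

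Take now $C_2=I_p$, $\nu=\lceil p\log^{12}n\rceil$ and $n^\eta\le m\le\sqrt n/\log n$. The covariances are then as far apart as in [1], up to a logarithmic factor, and exhaustive search finds the small class. Under the ordinary conjecture, no efficient method has nonvanishing alignment with it.

## IV. Proofs

### A. Proof of Theorem 1

Fix $j\in\mathcal C_a$ and write $\nu=\nu_a$. Let $r$ be the number of indices $i<j$ in $\mathcal C_a$, and set
$$\Sigma=I_p+\frac1\nu\sum_{i<j,\ i\in\mathcal C_a}x_ix_i^{\mathsf T}.$$
The $j$-th column of $B$ is independent of $X_j$. Hence, unless the construction has stopped, (1) and (2) give $y_j\sim\mathcal N(0,\Sigma)$ conditionally on $X_j$. Let $\mathbb Q$ be the law of the process that never stops, draws each $y_j$ from this conditional law, and normalizes it as in (2).

We compare the conditional laws of $x_j$ under $\mathbb P$ and $\mathbb Q$. They coincide if $\nu=\infty$, so assume $\nu$ finite. Integrating out $C_a$, the joint density of $r+1$ points $z_i$ of the class is proportional to $\det(\nu I_p+\sum_iz_iz_i^{\mathsf T})^{-(\nu+p+r+2)/2}$. Under $\mathbb P$, the conditional density of $x_j$ is thus proportional to
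$$(1+x^{\mathsf T}\Sigma^{-1}x/\nu)^{-(\nu+p+r+2)/2},$$
a multivariate Student density with $\nu+r+2$ degrees of freedom.

Take independent variables $\omega$ uniform on the unit sphere, $\chi\sim\chi_p^2$, $V\sim\chi^2_{\nu+2}$ and $V'\sim\chi^2_r$. The two conditional laws are those of
$$\sqrt{\frac{\nu\chi}{V+V'}}\;\Sigma^{1/2}\omega\quad\text{under }\mathbb P,\qquad
\sqrt{\frac{\nu\chi}{V}}\;\frac{\Sigma^{1/2}\omega}{\|\Sigma^{1/2}\omega\|}\quad\text{under }\mathbb Q.$$
Given $(\omega,V,V')$, both vectors lie on the same ray. Their squared norms are multiples of $\chi^2_p$, in the ratio
$$s=\frac{1+U}{1+V'/V},\qquad U=\omega^{\mathsf T}\Sigma\omega-1.$$
The Kullback–Leibler divergence between these two gamma laws is $\frac p2(s-1-\log s)$. By convexity, the $j$-th term in the chain rule for $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at most $\frac p2\mathrm E[s-1-\log s]$, with the past drawn from $\mathbb P$.

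This expectation can be computed exactly. Given $C_a$ and $\omega$, we have $\nu U\sim(\omega^{\mathsf T}C_a\omega)\chi_r^2$. Also $\nu/(\omega^{\mathsf T}C_a\omega)\sim\chi^2_{\nu+2}$ by [14, Thm. 3.2.12]. So $U$ is an independent copy of $V'/V$. It follows that $\mathrm E\log s=0$ and
$$\mathrm Es-1=\Big(1+\frac r\nu\Big)\frac{\nu+2}{\nu+2+r}-1=\frac{2r}{\nu(\nu+2+r)}\le\frac{2r}{\nu^2}.$$
Summing over $j$ yields $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_apn_a^2/(2\nu_a^2)$. Pinsker's inequality gives the first term of the bound.

It remains to account for stopping. On the set
$$\Omega=\{X:\|X\|\le2(\sqrt p+\sqrt n)\},$$
no stop occurs, so the law of the output dominates the restriction of $\mathbb Q$ to $\Omega$. The additional error is therefore at most $\mathbb P(\Omega^c)$.

The singular values of a standard Gaussian $p\times d$ matrix exceed $\sqrt d+\sqrt p+t$ with probability at most $e^{-t^2/2}$. For $d\ge p$, they fall below $\sqrt d-\sqrt p-t$ with the same bound [15]. Since $\nu_a\ge25p$, we get $\Pr(\|C_a\|>2)\le e^{-p/12}$. If all $\|C_a\|\le2$, Anderson's inequality shows that $\|X\|$ is stochastically dominated by $\sqrt2\|G\|$, with $G$ standard Gaussian of size $p\times n$. Then $X\notin\Omega$ with probability at most $e^{-p/12}$. ∎

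### B. Proof of Proposition 1

Write $C_1=(\nu/d)(I_p+E)^{-1}$, where $d=\nu+p+1$ and $E=ZZ^{\mathsf T}/d-I_p$. The singular value bounds give $\|E\|=O(\sqrt\theta)$ w.h.p., and hence $\|C_1-I_p+E\|=O(\theta)$. Likewise, $\|C_2-I_p\|=O(\sqrt{\theta/q})$.

The variable $\|E\|_F^2$ has mean $p(p+1)/d\sim p\theta$ and variance $O(p^2/d^2)$. Therefore $\|C_1-C_2\|_F^2/(p\theta)\to1$ in probability.

Finally, a diagonal entry of a matrix with law $\mathcal I_\nu$ has mean $1$ and variance $2/(\nu-2)$. Thus $\operatorname{tr}(C_1-C_2)$ is centered, with standard deviation $O(p/\sqrt\nu)=o(\sqrt p)$. ∎

### C. Proof of Theorem 2

We shall change the law of the entries three times, using the following device.

*Lemma 1 (Rejection sampling):* Let $g$ be a density on $\mathbb R$, and let $s$ satisfy $\int s(x,y)g(y)dy=1$ for all $x$. Suppose that $0\le s\le2$ on $I\times I'$. Given $x\in I$, draw $y\sim g$ and accept it with probability $\frac12s(x,y)1_{I'}(y)$, with at most $n$ trials. Return $1$ if $x\notin I$ or if all trials fail. If $x\sim Q$ and
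$$\iint_{(I\times I')^c}(1+|s(x,y)|)\,g(y)\,dy\,Q(dx)\quad\text{is negligible},\tag{3}$$
then the output is at negligible distance from the density $g(y)\int s(x,y)Q(dx)$.

*Proof:* For $x\in I$, put $\Delta(x)=\int_{\mathbb R\setminus I'}|s(x,y)|g(y)dy$. If $\Delta(x)\le\frac12$, each trial succeeds with probability at least $\frac14$. The law of an accepted value is then within $2\Delta(x)$ of $s(x,\cdot)g$ in $L^1$. So for all $x\in I$ the error is $O(\Delta(x)+(3/4)^n)$. Integrate over $x$, and use (3) again for $x\notin I$. ∎

In each application, $g$ is one of the target densities and $s(x,\cdot)g$ is a linear combination of them. The coefficients are bounded by $n^{O(1)}(1+x^2)$. The sources have negligible mass and second moment outside $I$, and the targets have negligible mass outside $I'$. This gives (3). Since we treat only $O(n^2)$ entries, the total error remains negligible.

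Suppose that the theorem fails. Then, for some $\delta>0$ and along a subsequence, $\max_{u\in\mathcal U}\mathcal A(u)\ge\delta$ with probability at least $\delta$. We construct a test contradicting Assumption 2. Its parameters are as follows.

| Case | Clique size $\kappa$ | Number of parts | Padded part size $\ell$ |
|---|---|---|---|
| (a) | $\lfloor\min(m,\sqrt n/\log n)\rfloor$ | $\kappa$ | $\lfloor n/\kappa\rfloor$ |
| (b) | $\lfloor\min(m,q/\log n)\rfloor$ | $1$ | $q\kappa$ |

Each part of the input graph has $\lfloor\ell/4\rfloor$ vertices. In both cases $\kappa=o(\sqrt N)$, $N\le n$, and $\kappa,\ell\ge n^{\eta/2}$ for large $n$. Put
$$\mu_0=\log^{-2}n,\qquad\lambda^2=\frac m\kappa\log^4n,\qquad\mu=\frac{\mu_0}{\lambda^2}\le1.$$
The assumptions on $\theta$ imply
$$\theta/\mu=O(\log^{-6}n).\tag{4}$$
Steps 1–3 are analyzed under $H_1$. Whenever a step cannot be carried out, the test accepts $H_0$.

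*Step 1: from the graph to a Gaussian matrix.* Let $k_0$ be the number of clique vertices per part, namely $1$ in case (a) and $\kappa$ in case (b). For each part, draw a uniform $k_0$-subset $F$ of $\ell$ positions. Draw bits $b_1,\ldots,b_\ell$ equal to one on $F$, and fair and independent elsewhere. Except with negligible probability, there are at least $\ell/4$ ones.

Place the vertices of the part at uniformly random distinct positions among the ones. Form a symmetric binary matrix indexed by all positions, with the bits $b$ on the diagonal, the adjacency bits between occupied positions, and fresh fair bits elsewhere.

Given $b$, both $F$ and the set of clique positions in the part are uniform $k_0$-subsets of the ones. Let $w$ be the indicator vector of all clique positions. Up to negligible error, and given $w$, the entries with $i\le j$ are thus independent, equal to one if $w_iw_j=1$, and fair otherwise.

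Apply Lemma 1 to each entry, with $g$ the standard Gaussian density, $I=\{0,1\}$, $I'=[-\log n,\log n]$ and
$$s(x,y)=1+(2x-1)\big(e^{\mu_0y-\mu_0^2/2}-1\big).$$
A fair bit becomes $\mathcal N(0,1)$ and a sure one becomes $\mathcal N(\mu_0,1)$. After adding independent $\mathcal N(0,1)$ variables on the diagonal, we hold
$$A^0=\mu_0ww^{\mathsf T}+\mathrm{GOE}.$$

*Step 2: from the clique to the classes.* Independently, draw a matrix $H$ with $n$ rows and one column per position.

In case (a), split the rows into $\kappa$ groups of size at most $\ell+1$, one per part. Take $H$ block diagonal, with independent entries $(\mathrm{Bernoulli}(1/q)-1/q)/\lambda$ inside the blocks. By the matrix Bernstein inequality, w.h.p.
$$\lambda\|H\|=O\big(\sqrt{(m/\kappa)\log n}+\log n\big).$$

In case (b), each row has one nonzero entry, equal to $1/\lambda$, in an independent uniform column. Then $\lambda^2\|H\|^2$ is the largest column count, which is $O(m/\kappa+\log n)$ w.h.p.

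In both cases $\|H\|\le1$ w.h.p. Moreover $Hw=v/\lambda$, where
$$v=1_{\mathcal C_1}-\tfrac1q1_n\ \text{ in case (a)},\qquad v=1_{\mathcal C_1}\ \text{ in case (b)},$$
for a set $\mathcal C_1$ that contains each index independently with probability $1/q$.

Extend $A^0$ by $n$ rows and columns of fresh GOE noise, obtaining $\tilde A$. The matrix $\tilde H=[H,(I_n-HH^{\mathsf T})^{1/2}]$ has orthonormal rows, so
$$A=\tilde H\tilde A\tilde H^{\mathsf T}=\mu vv^{\mathsf T}+\mathrm{GOE},$$
with noise independent of $(H,w)$.

In case (a), add $\frac\mu q(1-\frac1q)$ to every entry. The entries now have mean $\xi_a$ inside $\mathcal C_a$, including the diagonal, and mean $0$ across classes. Here
$$(\xi_1,\xi_2)=\big(\mu(1-\tfrac1q),\tfrac\mu q\big)\ \text{ in case (a)},\qquad(\xi_1,\xi_2)=(\mu,0)\ \text{ in case (b)}.$$

*Step 3: from means to covariances.* Put $\nu_1=\nu$. Put $\nu_2=(q-1)\nu$ in case (a) and $\nu_2=\infty$ in case (b). With $\gamma=\theta/(\varepsilon^2\xi_1)$, we have $\gamma\xi_a=p/(\varepsilon^2\nu_a)$ for both classes. By (4), $\gamma=O(\log^{-6}n)$.

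Off the diagonal, we must map $\mathcal N(\xi,1)$ to $\mathcal N(0,1+\gamma\xi)$ for $\xi\in\{0,\xi_1,\xi_2\}$. Let $\Lambda_\xi(y)$ be the density of the latter law relative to $\mathcal N(0,1)$. Write its interpolating polynomial in $\xi$ at these nodes as
$$1+\xi h_1(y)+\xi(\xi-\xi_1)h_2(y),$$
with $h_2=0$ in case (b). Divided differences are bounded by derivatives. For $|y|\le\log n$, this gives $h_1=O(\gamma\log^2n)$ and $h_2=O(\gamma^2\log^4n)$.

Apply Lemma 1 with $g$ standard Gaussian, $I=I'=[-\log n,\log n]$ and
$$s(x,y)=1+xh_1(y)+(x^2-1-\xi_1x)h_2(y).$$
This function is $1+o(1)$ on $I\times I'$. At each node, its mean under $x\sim\mathcal N(\xi,1)$ is $\Lambda_\xi(y)$, as required.

On the diagonal, we must map $\mathcal N(\xi_a,2)$ to $\mathcal R_{\nu_a}$, whose density we denote by $\rho_a$. For finite $\nu_a$,
$$\rho_a(y)\propto y^{p/2-1}(1+y/\nu_a)^{-(p+\nu_a+2)/2}.$$
The logarithm of its ratio to the $\chi^2_p$ density has derivative $(y-p-2)/(2\nu_a+2y)$. On $I'=\{|y-p|\le\sqrt p\log n\}$, this logarithm therefore varies by $O(\theta\log^2n)$. Both $\rho_1$ and $\rho_2$ have negligible mass outside $I'$, so $\rho_1/\rho_2=1+O(\theta\log^2n)$ on $I'$.

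Apply Lemma 1 with $g=\rho_2$, $I=[-\log n,\log n]$ and
$$s(x,y)=1+\frac{x-\xi_2}{\xi_1-\xi_2}\Big(\frac{\rho_1(y)}{\rho_2(y)}-1\Big).$$
By (4), this is again $1+o(1)$ on $I\times I'$, and its mean has the required value for each class.

We have produced the matrix $B$ of (1), to which we apply (2). Since $n_1\le2m$ w.h.p. and $n_2/\nu_2\le2m/\nu$, the error in Theorem 1 is $O(m\theta/\sqrt p)+o(1)=o(1)$. The pair $(\mathcal C_1,X)$ is thus at total variation distance $o(1)$ from the model of Theorem 2.

*Step 4: the test.* Run the clustering algorithm on $X$, and let $\zeta=\log^{-3}n$. For each $u\in\mathcal U$, compute
$$z=H^{\mathsf T}u,\qquad J_u=\{i:|z_i|\ge\zeta/\sqrt\kappa\}.$$
Since $\|z\|\le1$, we have $|J_u|\le\kappa/\zeta^2$. Let $M_u$ be the $\pm1$ adjacency matrix, with zero diagonal, of the input vertices placed in $J_u$. Reject $H_0$ if $\|M_u\|\ge\zeta^2\kappa-1$ for some $u$.

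Under $H_1$, along the subsequence, with probability at least $\delta-o(1)$ we have $n_1\ge m/2$ and some $u$ has $\mathcal A(u)\ge\delta$. As $\|1_n/q\|=o(\sqrt m)$, this $u$ satisfies $|u^{\mathsf T}v|\ge\sqrt{\delta m}/2$. Consequently, for large $n$,
$$|z^{\mathsf T}w|=|u^{\mathsf T}v|/\lambda\ge2\zeta\sqrt\kappa.$$
The clique positions outside $J_u$ contribute at most $\zeta\sqrt\kappa$ to this sum. By Cauchy–Schwarz, $J_u$ contains at least $\zeta^2\kappa$ clique positions, and the test rejects.

Under $H_0$, let $M$ be the full $\pm1$ adjacency matrix. For a fixed unit vector $x$, Hoeffding's inequality gives $\Pr(|x^{\mathsf T}Mx|>t)\le2e^{-t^2/4}$. Take a union bound over all vertex sets of size at most $\kappa/\zeta^2$, and over $\frac14$-nets of their unit spheres. W.h.p., all the corresponding submatrices have norm
$$O(\sqrt{\kappa\log n}/\zeta)=o(\zeta^2\kappa).$$
The test then accepts, whatever the list $\mathcal U$. Its advantage is at least $\delta-o(1)$ along the subsequence, contradicting Assumption 2. ∎

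### D. Proof of Theorem 3

Condition on the classes, with $n_1/m\to1$, and write $C_{(i)}$ for the covariance of $x_i$. Put $\bar K_{ij}=\frac1p\operatorname{tr}C_{(i)}C_{(j)}$ and $\bar v=P1_{\mathcal C_1}$. Then
$$\|\mathrm EK-\bar K\|=O(1),\qquad P\bar KP=\tfrac1p\operatorname{tr}(C_1-C_2)^2\,\bar v\bar v^{\mathsf T}.\tag{5}$$

We first show that, w.h.p.,
$$\|K-\mathrm EK\|\le\sqrt n\log^3n.\tag{6}$$
Set $\phi_i=(x_ix_i^{\mathsf T}-C_{(i)})/\sqrt p$. For the trace inner product and any symmetric $M$,
$$\mathrm E\langle\phi_i,M\rangle^2=\tfrac2p\operatorname{tr}(C_{(i)}M)^2\le\tfrac8p\|M\|_F^2.\tag{7}$$
For $i\ne j$,
$$K_{ij}-\bar K_{ij}=\langle\phi_i,\phi_j\rangle+p^{-1/2}\langle\phi_i,C_{(j)}\rangle+p^{-1/2}\langle\phi_j,C_{(i)}\rangle.$$
By (7), the last two terms form a matrix whose expected squared Frobenius norm is $O(n)$. It remains to bound the matrix $R$ with off-diagonal entries $\langle\phi_i,\phi_j\rangle$ and zero diagonal.

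We have $\mathrm E\max_i\|\phi_i\|_F^2=O(p)$. Each $R_{ij}$ is a Gaussian polynomial of degree four, with bounded second moment by (7). Hypercontractivity thus gives $\mathrm E\max_{i,j}R_{ij}^2=O(\log^4n)$.

Averaging over a uniform subset $J$ of indices gives $\|R\|\le4\mathrm E_J\|R_{J,J^c}\|$. Given $J$ and $(\phi_j)_{j\notin J}$, the rows of $R_{J,J^c}$ are independent. By (7), their second moment matrices have norm at most $\frac8p(\max_{j\notin J}\|\phi_j\|_F^2+\|R_{J^c,J^c}\|)$.

For independent nonnegative definite matrices $Y_i$ of order at most $n$, it is shown in [16] that
$$\mathrm E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathrm EY_i\Big\|+O(\log n)\,\mathrm E\max_i\|Y_i\|.$$
Applied to the outer products of the rows, this yields
$$(\mathrm E\|R\|)^2=O(n\log^5n+\mathrm E\|R\|).$$
Markov's inequality proves (6). Since $\|\bar v\|^2\sim m$ and $\|\bar v-1_{\mathcal C_1}\|=o(\sqrt m)$, item (i) follows from (5), (6) and the Davis–Kahan theorem.

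For (ii), let $|S|=\lfloor m\rfloor$ and $F_S=(1_S^{\mathsf T}K1_S)^{1/2}$. This is $p^{-1/2}$ times the Frobenius norm of the off-diagonal Gram matrix of $S$. It is therefore $O(1)$-Lipschitz in $X$, for the Frobenius norm, on the convex set $\Omega$ of Section IV-A.

Compose $F_S$ with the Euclidean projection onto $\Omega$. The resulting function $\tilde F_S$ is globally $O(1)$-Lipschitz. As $\Pr(\Omega^c)\le e^{-p/12}$, we have $\mathrm E\tilde F_S^2=\mathrm EF_S^2+o(1)=O(m^2)$. Gaussian concentration gives $\operatorname{Var}\tilde F_S=O(1)$. With a union bound, it also shows that w.h.p. $|\tilde F_S-\mathrm E\tilde F_S|=O(\sqrt{m\log n})$ for all $S$ simultaneously. Hence, w.h.p.,
$$\max_S|1_S^{\mathsf T}(K-\mathrm EK)1_S|=O(m^{3/2}\sqrt{\log n}).$$

By (6), replacing $1_S$ with $P1_S$ changes this quadratic form by $O(m^{3/2}\log^3n)$. Together with (5), this gives, uniformly in $S$,
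$$1_S^{\mathsf T}PKP1_S=(1+o(1))\,\theta\big(|S\cap\mathcal C_1|-o(m)\big)^2+O(m^{3/2}\log^3n).$$
The last term is $o(m^2\theta)$ when $m\theta^2\ge\log^7n$, which proves (ii). ∎

## V. Concluding remarks

For a small class that differs only in covariance shape, the signal strength $m\theta\asymp n$ of [1] can be lowered by a factor $\sqrt n$, up to logarithms. Under the partite planted clique conjecture, and for $1/n\le\theta\le\log^{-12}n$, no efficient method improves on this by more than a power of $\log n$. In this range, one eigenvector of a quadratic kernel is thus essentially as powerful, in the worst case, as any polynomial-time procedure.

Theorem 2 does not cover constant $\theta$. The logarithmic losses arise in the passage from the graph to the matrix $B$, whereas Theorem 1 allows $p/\nu_a$ to be a small constant. We also do not know whether the ordinary conjecture suffices throughout case (a). Finally, Theorem 1 is unconditional and preserves the partition, so any further hardness result for the block model (1) transfers to Gaussian mixtures wherever its error bound vanishes.
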